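# A short proof of the characterization of single-integral, non-kernel divergences

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a continuous model, a density-based divergence can be minimized without kernel smoothing if the data density enters its cross term linearly. Jana and Basu (2019) showed, under differentiability assumptions, that every single-integral divergence of this form is a Bregman divergence with a strictly convex generator. We give a shorter proof in their setting, where the divergence is defined for all pairs of Lebesgue densities with a common support. One inequality, obtained from a pair of step densities, yields both the strict convexity of the generator and the form of the cross term. It requires no derivatives, limiting sequences or case distinctions. The argument also needs no regularity of the defining functions, provided that a subgradient replaces the derivative in the Bregman formula. The three theorems of Jana and Basu follow at once, with weaker hypotheses.**

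***Index Terms*—Bregman divergence, Characterization, Non-kernel divergence, Single-integral, Subgradient.**

## I. Introduction

Minimum divergence estimation fits a model by making its density as close as possible to that of the data. Beran (1977) showed, with the Hellinger distance, that this can be both efficient and robust, and Lindsay (1994) extended the theory to a large class of disparities. In continuous models these methods usually need a kernel estimate of the data density, and with it a choice of bandwidth. The Kullback-Leibler divergence and the density power divergences of Basu et al. (1998) do not, because their cross term is an expectation that can be replaced by a sample mean. Broniatowski, Toma and Vajda (2012) call such divergences decomposable.

Jana and Basu (2019) identified the decomposable divergences that consist of a single integral. Under differentiability assumptions, they are the divergences of Bregman (1967) with strictly convex generators. The proof is spread over three theorems. It perturbs step densities by $\pm 1/n$ and passes to the limit to identify the cross term. It then treats convexity separately, through two cases and the mean value theorem. Ray et al. (2023) later characterized a different family without smoothness assumptions, and suggested that the approach of Jana and Basu might be refined along similar lines (Remark 5 of their arXiv version).

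A parallel literature describes proper scoring rules by subgradients of a convex functional on the set of distributions; see McCarthy (1956), Hendrickson and Buehler (1971), Savage (1971), Gneiting and Raftery (2007) and Ovcharov (2018). The question here concerns the scalar functions inside the integral, and we use none of those results.

From Jana and Basu we keep the test with a uniform density, the idea of testing with two-piece step densities, and the standard argument for sufficiency. Our change is to give the two pieces different lengths, so that the four heights can be chosen independently. Positivity of the divergence then says that one set of real numbers lies entirely above another, and any constant between the two sets solves the problem. This way of choosing a constant is borrowed from the one-dimensional extension step in the proof of the Hahn-Banach theorem (see Rudin, 1991, Chapter 3). The theorem itself is not needed.

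## II. The class of non-kernel divergence measures

Let $G$ and $F$ be distributions on the real line with Lebesgue densities $g$ and $f$. As in Jana and Basu (2019, Section II), integrals run over the common support of the two distributions. That is, $g$ and $f$ are positive on the same set $S$ and vanish outside it. Remark 3 treats unequal supports.

Given functions $B_1,B_2,B_3:(0,\infty)\to\mathbb R$, the single-integral, non-kernel form is

$$
D(G,F)=\int_S\big[B_1(g)-B_2(f)-(g-f)B_3(f)\big]\,dx. \tag{1}
$$

We call $D$ a *valid divergence* if, for every such pair, the integral exists in $[0,\infty]$ and vanishes exactly when $G=F$. The integrand may take negative values.

For a model $\{f_\theta\}$ and a sample $X_1,\dots,X_n$ from $G$, the associated estimator minimizes

$$
\int\big[f_\theta B_3(f_\theta)-B_2(f_\theta)\big]\,dx-\frac1n\sum_{i=1}^n B_3(f_\theta(X_i)), \tag{2}
$$

which involves no density estimate. Since $g$ and $f$ both integrate to one, adding a constant to $B_3$ changes neither (1) nor (2).

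## III. Bregman divergences and supporting lines

A function $\beta:(0,\infty)\to\mathbb R$ is a *subgradient* of $B:(0,\infty)\to\mathbb R$ if

$$
B(s)-B(t)-(s-t)\beta(t)\ge 0\qquad\text{for all } s,t>0. \tag{3}
$$

The corresponding Bregman divergence is

$$
D_{B,\beta}(G,F)=\int_S\big[B(g)-B(f)-(g-f)\beta(f)\big]\,dx. \tag{4}
$$

The use of subgradients in this formula is standard; see Kiwiel (1997) and Ovcharov (2018). For any differentiable $B$, we write $D_B$ for the right side of (4) with $\beta=B'$. We recall two elementary facts.

(A) *If $B$ is differentiable, then any subgradient equals $B'$. If $B$ is also convex, then $B'$ is a subgradient.* For the first claim, the left side of (3) is minimized at $s=t$, so its derivative in $s$ vanishes there. The second claim is the tangent line inequality.

(B) *If $B$ is strictly convex with subgradient $\beta$, then $D_{B,\beta}$ is valid.* The integrand is measurable, because $B$ is continuous and $\beta$ is nondecreasing. Inequality (3) is strict for $s\neq t$, since otherwise strict convexity would make it fail with $(s+t)/2$ in place of $s$. So the integrand is positive where $g\ne f$ and zero where $g=f$.

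## IV. Results

The following theorem assumes no continuity, measurability or convexity of the three functions.

**Theorem 1.** *Let $B_1,B_2,B_3$ be real functions on $(0,\infty)$. The quantity $D$ in (1) is a valid divergence on pairs of Lebesgue densities with a common support if and only if $B_1=B_2=B$ for a strictly convex function $B$, and $\beta=B_3+c$ is a subgradient of $B$ for some constant $c$. In that case $D=D_{B,\beta}$.*

*Proof.* If the conditions hold, then $D=D_{B,\beta}$ because $\int_S c\,(g-f)\,dx=0$, and $D$ is valid by (B).

Conversely, let $D$ be valid. Taking $G=F$ uniform on $(0,1/t)$ gives $\{B_1(t)-B_2(t)\}/t=0$, so $B_1=B_2=:B$. For $s\ne t$ put

$$
R(s,t)=\frac{B(s)-B(t)}{s-t}-B_3(t),
$$

so that the integrand of (1) is $(g-f)R(g,f)$ wherever $g\neq f$.

Take any positive numbers $s>t$ and $u<v$, and let

$$
(g,f)=\begin{cases}(s,t)&\text{on an interval of length } k/(s-t),\\ (u,v)&\text{on an adjacent interval of length } k/(v-u),\end{cases}
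$$

with both functions zero elsewhere. Then $\int(g-f)\,dx=k-k=0$, so the value of $k>0$ that makes $f$ a density makes $g$ a density too. Since $G\ne F$, we have $0<D(G,F)=k\{R(s,t)-R(u,v)\}$. Hence

$$
R(u,v)<R(s,t)\qquad\text{whenever } u<v \text{ and } s>t. \tag{5}
$$

When $v=t$, the $B_3$ terms cancel and (5) reads

$$
\frac{B(t)-B(u)}{t-u}<\frac{B(s)-B(t)}{s-t}\qquad\text{for all } u<t<s,
$$

which says that $B$ is strictly convex.

Finally, by (5), the number $c=\sup_{u<v}R(u,v)$ is finite, with $R(s,t)\ge c$ for $s>t$ and $R(s,t)\le c$ for $s<t$. Thus $(s-t)\{R(s,t)-c\}\ge0$ for all $s\neq t$. This is (3) with $\beta=B_3+c$. □

For differentiable generators we recover the results of Jana and Basu (2019). Parts (i), (ii) and (iii) below contain their Theorems 1, 2 and 3, respectively.

**Corollary 1.** *In the setting of Theorem 1, let $B_1$ be differentiable on $(0,\infty)$.*

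*(i) If $D$ is valid and its integrand is nonnegative for every pair of densities, then $B_2=B_1$ and $B_3=B_1'$.*

*(ii) If $D$ is valid, then $B_2=B_1$, the functions $B_3$ and $B_1'$ differ by a constant, and $D=D_{B_1}$.*

*(iii) $D_{B_1}$ is valid if and only if $B_1$ is strictly convex.*

*Proof.* Part (ii) is Theorem 1 together with (A). So is part (iii), with $B_2=B_1$ and $B_3=B_1'$. In part (i), Theorem 1 gives $B_2=B_1$. Nonnegativity of the integrand on the step densities above is (3) with $\beta=B_3$, and so $B_3=B_1'$ by (A). □

By (2), the estimators defined by valid divergences of the form (1) are therefore exactly the minimum Bregman divergence estimators with strictly convex generators, where Bregman divergences are understood as in (4). We close with some remarks, none of which is needed for the proofs above.

*Remark 1.* Jana and Basu use two intervals of equal length, which forces $s-t=v-u$. They can then compare only difference quotients with the same increment, and they reach a conclusion by letting that increment tend to zero. Inequality (5) has no such constraint, and this is why it replaces all three of their arguments.

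Corollary 1 also drops their assumptions that $B_1'$ and $B_3$ are continuous in (i), and that $B_1'$ is continuous in (iii). It drops the assumption of strict convexity in (ii), which they already observed to be unused in their proof.

*Remark 2.* The proof of Theorem 3 in Jana and Basu (2019) asserts that a continuous $B'$ that is not strictly increasing must be constant or strictly decreasing on some interval. This is not so. A continuous, nowhere differentiable function is monotone on no interval, and its antiderivative falls under neither of their two cases. Their statement is nevertheless correct, as Corollary 1(iii) shows.

*Remark 3.* One may instead give $B_1,B_2,B_3$ finite values at zero, integrate over the whole line, and require validity for all pairs of densities, whatever their supports. Theorem 1 then holds with $[0,\infty)$ in place of $(0,\infty)$, by the same proof. The uniform test also forces $B_1(0)=B_2(0)$, since the integral would otherwise be infinite. The step densities may have $t=0$ or $u=0$, because $v>0$ still gives $f$ positive mass. At the endpoint, $\beta(0)$ is the slope of a supporting line. It equals the right derivative of $B$ if $B_3$ is continuous at zero, but may be smaller otherwise.

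The proof also applies to Lebesgue densities on $\mathbb R^p$, with the intervals replaced by disjoint boxes of the prescribed volumes.

*Remark 4.* Without differentiability, subgradients cannot be avoided. By Theorem 1, the choice

$$
B_1(t)=B_2(t)=t^2+|t-1|,\qquad B_3(t)=2t+\operatorname{sgn}(t-1)
$$

gives a valid divergence. Step densities with $(u,v)=(t,s)$ give $D(G,F)=k\{B_3(s)-B_3(t)\}$, so $D$ determines $B_3$ up to a constant. Here $B_3$ has a jump, which a derivative cannot have. Hence this $D$ is not $D_B$ for any differentiable $B$.
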